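\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Cc}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\df}{\,\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\vp}{\varphi}
\newcommand{\pt}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Real}{Re}
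\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Sharp Density Exponent for Observability of a Degenerate Kolmogorov-Type Equation in a Cylindrical Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the observed part of the boundary can be for the equation $\pt_t\vp+y\pt_x\vp-\pt_y(y^\al\pt_y\vp)=0$ on $\T\times(0,1)$, with Dirichlet conditions and $0\le\al<1$. For a measurable set $\Gamma\subset\T$, let $\mu_\Gamma(r)$ be the least measure of $\Gamma$ in an arc of length $r$. We prove that observability from $\Gamma\times\{1\}$ in time $T$ forces $\mu_\Gamma(r)\ge\exp(-CT^{3-\al}r^{-(2-\al)})$ for small $r$. Conversely, if $\mu_\Gamma(r)\ge\exp(-r^{-b})$ for small $r$ and some $b<2-\al$, then observability holds in every positive time. Both statements also hold for internal observation on $\Gamma\times Y$, where $Y\subset(0,1)$ has positive measure. The positive result covers sets on which trigonometric polynomials can be exponentially small in their degree. Sufficiency at $b=2-\al$ is left open.

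\vspace{3mm}\noindent\textbf{Keywords:} Boundary observability, Degenerate Kolmogorov-type equation, Measurable sets, Lower bounds, Quasimodes.
\end{abstract}

\section{Introduction}

The heat equation on a bounded smooth domain is observable, in any time, from any nonempty open set \cite{FI,LR}. Under mild assumptions on the domain, a set of positive measure is enough \cite{AEWZ}.

For Kolmogorov-type equations the observation set matters much more. On a cylinder with bounded velocities, positive results are known for horizontal strips and for the whole boundary, sometimes only after a minimal time \cite{B,BHHR,DR}. Koenig \cite{K} showed that observation on a vertical strip can fail in every time.

In this paper, we locate the transition between these two behaviours for an equation whose diffusion may degenerate at the boundary.

Write $\T=\R/2\pi\Z$, $\Lambda=(0,1)$ and $\Omega=\T\times\Lambda$. Given $\al\in[0,1)$ and $\vp^0\in L^2(\Omega)$, consider
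\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp+y\pt_x\vp-\pt_y(y^\al\pt_y\vp)=0,&\mbox{in }\Omega\times(0,T),\\
\vp=0,&\mbox{on }\pt\Omega\times(0,T),\\
\vp(0)=\vp^0,&\mbox{in }\Omega.
\end{cases}
\end{equation}
Let $\Gamma\subset\T$ and $Y\subset\Lambda$ be measurable, with $|Y|>0$. We study the inequalities
\begin{align}
\|\vp(T)\|_{L^2(\Omega)}^2&\le C\int_0^T\!\!\int_\Gamma|\pt_y\vp(x,1,t)|^2\df x\df t,\label{bobs}\\
\|\vp(T)\|_{L^2(\Omega)}^2&\le C\int_0^T\!\!\int_{\Gamma\times Y}|\vp|^2\df x\df y\df t,\label{iobs}
\end{align}
where $C$ must not depend on $\vp^0$. The right side of \eqref{bobs} may be infinite.

Yang, Gu, Zhou and Shokor \cite{YGZS} proved \eqref{bobs} for $\Gamma=\T$, $\al\in(0,1)$ and all $T>0$. (Their drift has the opposite sign, which amounts to reflecting $x$.) They point out that they observe the whole upper boundary, and they leave internal observability open. To measure how far $\Gamma$ can be reduced, set
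\[
\mu_\Gamma(r)=\inf\{|\Gamma\cap I|\colon I\subset\T\mbox{ is an arc of length }r\}.
\]
We prove the following two statements for every measurable $\Gamma$.
\begin{itemize}
\item If \eqref{bobs} or \eqref{iobs} holds in time $T$, then $\mu_\Gamma(r)\ge\exp(-C_\al T^{3-\al}r^{-(2-\al)})$ for all small $r$.
\item If $\mu_\Gamma(r)\ge\exp(-r^{-b})$ for all small $r$ and some $b<2-\al$, then \eqref{bobs} and \eqref{iobs} hold for every $T>0$.
\end{itemize}
Thus no arc can be removed from the observed boundary, however long the observation lasts. Some open sets of arbitrarily small measure nevertheless suffice in every time, and the critical exponent is exactly $2-\al$. For $\al=0$, the result concerns the classical Kolmogorov equation with velocities in $(0,1)$.

Throughout the paper,
\[
a=2-\al,\qquad \beta=\frac{a}{1+a}\in\Big(\frac12,\frac23\Big].
\]
The exponent has a simple heuristic explanation. At horizontal frequency $k$, there is a mode confined to the layer $y\lesssim|k|^{-1/(1+a)}$. In unit time it travels a distance $r\approx|k|^{-1/(1+a)}$, and it decays by a factor $\exp(-c|k|^\beta)=\exp(-c'r^{-a})$.

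The closest earlier work on such density conditions is that of Alphonse and Koenig \cite{AK}, on scalar Fourier multipliers. For $\pt_t+|D_x|^s$ with $0<s<1$, they prove that a density $\exp(-r^{-b})$ is sufficient if $b<s$, and that a density $\exp(-Cr^{-2s/(1-s)})$ is necessary. Their theorems do not apply to \eqref{eq}. For $s=\beta$, their two exponents are $\beta$ and $2a$, and our threshold $a$ lies strictly between them. See \cite{HWY} for density conditions for Grushin-type equations.

The sufficient condition is the harder half, for two reasons.

First, the positive result of \cite{AK} combines Kovrijkine's spectral inequality \cite{Kov} with the Lebeau--Robbiano method. This compares a cost $\exp(C|k|^b)$ with the decay $\exp(-c|k|^\beta t)$, so it stops at $b=\beta$. A better spectral inequality cannot reach our range: for $b>1$, the cost can be $\exp(|k|)$ (Corollary \ref{example}). The time dependence of the observation has to be used.

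Second, \eqref{eq} has infinitely many branches of non-real eigenvalues, and all of them contribute to the same trace. We separate them by constructing approximate ordinary differential equations in $x$ for this trace. Their order decreases as more low frequencies are recovered, which allows us to use $\Gamma$ at finer and finer scales.

Section \ref{S2} studies the eigenvalue problem with a complex horizontal frequency. Section \ref{S3} proves an observability estimate for quasimodes of high order. Section \ref{S4} returns to the evolution equation. The main results are Theorem \ref{suff} (sufficiency), Theorem \ref{nec} (the lower bound) and Corollary \ref{example} (examples).

\section{Preliminaries}\label{S2}

All functions are complex-valued, and $\|\cdot\|$ denotes an $L^2$ norm unless another space is indicated. Constants in this section depend only on $\al$, unless stated otherwise. Zeros are counted with multiplicity.

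\subsection{Weighted Sobolev spaces and mild solutions}

Let $E$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and satisfy $\|u\|_E^2:=\int_0^1y^\al|u'|^2\df y<\infty$. The operator $\cA_0u=-(y^\al u')'$, with domain $\{u\in E\colon\cA_0u\in L^2(\Lambda)\}$, is positive and self-adjoint, and it has compact resolvent. For $u\in D(\cA_0)$, the flux $y^\al u'$ has mean zero with respect to $y^{-\al}\df y$. Hence
\begin{equation}\label{trace}
\|y^\al u'\|_\infty\le\|\cA_0u\|,\qquad\|u\|_\infty\le C\|\cA_0u\|.
\end{equation}
Put $\cA_k=\cA_0+\im ky$. Let $\cA$ be the direct sum of these maximal accretive operators, acting on the coefficients of $e^{\im kx}$, $k\in\Z$. The mild solution of \eqref{eq} is $\vp(t)=e^{-t\cA}\vp^0$, and its norm is nonincreasing.

The next lemma is essentially \cite[Lemma 4.1]{YGZS}. We give a short version of their multiplier argument, which includes $\al=0$.

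\begin{lemma}\label{diss}
There is $c_0>0$ such that, for $k\in\Z$, $\tau\in\R$, $u\in D(\cA_0)$, $t>0$ and integers $j\ge0$,
\begin{gather}
\|(\cA_k-\im\tau)u\|\ge c_0|k|^\beta\|u\|,\label{res}\\
\|\cA_k^je^{-t\cA_k}\|\le C^{j+1}(1+j/t+|k|)^je^{-c_0|k|^\beta t/2}.\label{smooth}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{res}, we may assume $k>0$ and $\|u\|=1$. With $f=(\cA_k-\im\tau)u$, we have $\|u\|_E^2\le\|f\|$. Set $\ep=k^{-\beta/2}$ and $\zeta=y^{a/2}-\max(\tau/k,0)^{a/2}$, and let $\eta$ be $\zeta/\ep$ truncated to $[-1,1]$. Then $y^{\al/2}|\eta'|\le1/\ep$. Moreover, $\eta\cdot(ky-\tau)$ is nonnegative, and it is at least $k\ep^{2/a}=\ep^{-2}$ where $|\zeta|\ge\ep$. The imaginary part of $(f,\eta u)$ gives
\[
\int_{|\zeta|\ge\ep}|u|^2\df y\le\ep^2\|f\|+\ep\|f\|^{1/2}.
\]
Since $|u(y)|^2\le2y^{-\al/2}\|u\|_E$, the integral over $|\zeta|<\ep$ is at most $8\ep\|f\|^{1/2}$. Adding the two bounds proves \eqref{res}.

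By \cite[Theorem 1.3]{W}, a maximal accretive operator $P$ with $\|(P-\im\tau)u\|\ge\Psi\|u\|$ for all real $\tau$ satisfies $\|e^{-tP}\|\le e^{\pi/2-t\Psi}$. Also, $\cA_k+|k|$ has numerical range in $|\arg z|\le\pi/4$. Thus $\|\cA_ke^{-s\cA_k}\|\le C/s$ when $s|k|\le1$, and contractivity gives $\|\cA_ke^{-s\cA_k}\|\le C(1/s+|k|)$ for all $s>0$. To get \eqref{smooth}, use the decay bound for a time $t/2$, and the last bound $j$ times with $s=t/(2j)$.
\end{proof}

In particular, $e^{-t\cA}$ is compact for $t>0$. By \eqref{trace}, the Fourier series of $\vp$, of $\pt_y\vp|_{y=1}$ and of their time derivatives converge uniformly for $t$ in compact subsets of $(0,\infty)$. Their sums are bounded there by a constant times $\|\vp^0\|$.

\subsection{Separation of variables: the characteristic function}

For $\la,p\in\Cc$, consider
\begin{equation}\label{ode}
-(y^\al w')'+(py-\la)w=f.
\end{equation}
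Put $B=(1+|\la|+|p|)^{1/2}$. The function $Z=B|w|+|y^\al w'|$ satisfies $|Z'|\le By^{-\al}Z+|f|$. By Gronwall's lemma, for any $y_*\in(0,1]$,
\begin{equation}\label{gron}
\|w\|_\infty+\|y^\al w'\|_\infty\le e^{C\sqrt{1+|\la|+|p|}}\big(|w(y_*)|+|w'(y_*)|+\|f\|\big).
\end{equation}
Solutions with fixed Cauchy data are continuous on $[0,1]$ and entire in $(\la,p)$. Let $v(y;\la,p)$ be the solution with $f=0$, $v(1)=0$ and $v'(1)=1$, and define
\[
\Delta(\la,p)=v(0;\la,p).
\]
If $\Delta(\la,p)=0$, then $v\in D(\cA_0)$ and
\begin{equation}\label{form}
\|v\|_E^2+p\int_0^1y|v|^2\df y=\la\|v\|^2.
\end{equation}
By \eqref{res}, $\Delta(\la,\cdot)$ is never identically zero. Note also that $\Delta(\bar\la,\bar p)=\overline{\Delta(\la,p)}$.

\begin{lemma}\label{entire}
Let $g$ be entire, with $|g(0)|\ge e^{-A}$ and $|g(z)|\le e^{A+C_0\sqrt{|z|}}$, where $A\ge1$. Then $g(z)=g(0)\prod_j(1-z/z_j)$. For $R\ge2$, it has at most $C(A+\sqrt R)$ zeros in $|z|\le R$, and
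\[
|g(z)|\ge\exp\big(-C(A+\sqrt R)\log R\big)\quad\mbox{if }|z|\le R\mbox{ and }\inf_j|z-z_j|\ge1.
\]
Here $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
The first two claims follow from Hadamard's theorem and Jensen's formula. For the third, each factor with $|z_j|\le2R$ has modulus at least $1/(2R)$. The other factors are controlled by $\sum_{|z_j|>2R}R/|z_j|\le C(A+\sqrt R)$.
\end{proof}

By \eqref{form}, the zeros of $\Delta(0,\cdot)$ are negative. The product formula gives $|\Delta(0,\im k)|\ge|\Delta(0,0)|=1/(1-\al)$ for real $k$. Hence Lemma \ref{entire} applies to $\Delta(\cdot,\im k)$ with $A=C\sqrt{1+|k|}$.

\subsection{Separation of variables: location of the zeros}

We use energy identities along complex paths, in the manner of Hille's Green transform \cite{H}.

\begin{lemma}\label{loc}
Suppose that $\Delta(\la,p)=0$.

(1) If $p=\im k$ with $k\in\R$, then $\min(|\Imag\la|,|k-\Imag\la|)\le C_1(1+\Real\la)$, for a constant $C_1\ge1$.

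(2) For each $\theta\in(0,1)$ there is $C_\theta\ge1$ such that, if $|\arg p|\le\pi-\theta$ and $|p|\ge C_\theta(1+|\la|)$, then $|\arg(\la p^{-\beta})|\le\theta/8$.
\end{lemma}

\begin{proof}
A nonzero multiple $u$ of $v$ satisfies
\[
u(y)=y^{1-\al}+\int_0^ys^{-\al}\int_0^s(pz-\la)u(z)\df z\df s.
\]
Picard iteration along rays extends $u$ holomorphically to $\Cc\setminus(-\infty,0]$, with $u\to0$ and $y^\al u'$ bounded as $y\to0$. Take a path $y(s)=se^{\im\gamma(s)}$, $0\le s\le1$, where $\gamma$ is Lipschitz, $|\gamma|\le\pi/2$ and $\gamma(1)=0$. For $U(s)=u(y(s))$ and any Lipschitz function $\eta$, integration by parts gives
\begin{equation}\label{green}
\int_0^1\eta\Big(\frac{y^\al}{\dot y}|\dot U|^2+(py-\la)\dot y|U|^2\Big)\df s=-\int_0^1\dot\eta\frac{y^\al}{\dot y}\dot U\overline U\df s.
\end{equation}

{\it Step 1. Proof of (1).} By \eqref{form}, $\Real\la>0$, and we may assume $k>0$. Take $\gamma(s)=-(1-s)/10$ and normalize $\|U\|=1$. Then
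\[
\Real(y^\al/\dot y^2)\ge cs^\al,\qquad\Real(\im y)\ge cs(1-s),\qquad|y-s|\le s(1-s).
\]
The real part of \eqref{green} with $\eta=1/\dot y$, together with Young's inequality, gives
\[
\int_0^1\big(s^\al|\dot U|^2+ks(1-s)|U|^2\big)\df s\le C(1+\Real\la).
\]
Now take imaginary parts with $\eta=(1-s)/\dot y$ and with $\eta=s/\dot y$. Both $(1-s)y$ and $s(y-1)$ are $O(s(1-s))$, so
\[
|\Imag\la|\int_0^1(1-s)|U|^2\df s+|k-\Imag\la|\int_0^1s|U|^2\df s\le C(1+\Real\la).
\]
The two integrals sum to $1$, which proves (1).

{\it Step 2. Proof of (2).} Constants may now depend on $\theta$. We may assume $\vartheta:=\arg p\ge0$. Take
\[
\gamma(s)=-\frac{\vartheta}{1+a}\min\Big(1,\frac{\log s}{\log s_0}\Big),
\]
with $s_0=s_0(\theta)$ so small that $|s\dot\gamma|\le\theta/8$. Both $-(1-\al)\gamma$ and $\vartheta+2\gamma$ lie in $[0,\vartheta]$. If $C_\theta$ is large, then for $s\ge s_0/2$ the arguments of $y^\al/\dot y$ and $(py-\la)\dot y$ lie in $[-\theta/4,\vartheta+\theta/4]$. This interval has length at most $\pi-\theta/2$.

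Put $\mathcal E=s^\al|\dot U|^2+|p|s|U|^2$. Choose $\eta\ge0$ equal to $0$ on $[0,s_0/2]$ and to $1$ on $[s_0,1]$. Multiplying \eqref{green} by $e^{-\im\vartheta/2}$ and taking real parts, we get
\[
\int_{s_0}^1\mathcal E\df s\le C|p|^{-1/2}\int_0^{s_0}\mathcal E\df s.
\]
On $(0,s_0)$, both $y^\al/\dot y$ and $py\dot y$ have argument $(1-\al)\vartheta/(1+a)$. Dividing \eqref{green} with $\eta=1$ by this phase yields
\begin{equation}\label{inner}
\la e^{-\im\beta\vartheta}\int_0^{s_0}|U|^2\df s=\big(1+O(|p|^{-1/2})\big)\int_0^{s_0}\mathcal E\df s.
\end{equation}
This proves (2), after increasing $C_\theta$.
\end{proof}

The next bound is in the spirit of the complex Lieb--Thirring inequalities of \cite{FLLS}.

\begin{lemma}\label{LT}
For $|\la|\ge2$, the zeros $p_j$ of $\Delta(\la,\cdot)$ satisfy
\[
\sum_{|\arg p_j|\le3\pi/4}|p_j|\le C|\la|^{1/\beta}\log|\la|.
\]
\end{lemma}

\begin{proof}
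At a zero of order $n$, the functions $\pt_p^lv/l!$, $l<n$, belong to $D(\cA_0)$ and form a Jordan chain of $y^{-1}(\la-\cA_0)$. Take finitely many of the zeros in question, and put this operator in Schur form on the span of their chains. We obtain functions $e_j$, orthonormal in $L^2(y\df y)$, with $p_j+\|e_j\|_E^2=\la\|e_j\|^2$. Since $|\arg p_j|\le3\pi/4$,
\begin{equation}\label{schur}
|p_j|+\|e_j\|_E^2\le C|\la|\|e_j\|^2.
\end{equation}

For an integer $M\ge2$, set $y_n=(n/M)^{2/a}$ and $I_n=(y_n,y_{n+1})$. For $1\le n<M$ we have $|I_n|^2\le Cy_n^\al M^{-2}$. Hence, for $u\in E$,
\[
\int_{I_n}|u|^2\df y\le2|I_n||\langle u\rangle_n|^2+CM^{-2}\int_{I_n}y^\al|u'|^2\df y,
\]
where $\langle u\rangle_n$ is the mean of $u$ on $I_n$ with respect to $y\df y$. On $I_0$ the same bound holds without the mean, because $u(0)=0$. Bessel's inequality gives $|I_n|\sum_j|\langle e_j\rangle_n|^2\le1/y_n$. As $2/a\ge1$, it follows that
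\[
\sum_j\|e_j\|^2\le CM^{-2}\sum_j\|e_j\|_E^2+CM^{2/a}\log M.
\]
Sum \eqref{schur} and take $M=\lceil C'|\la|^{1/2}\rceil$, with $C'$ large enough to absorb the energy terms. Since $1+1/a=1/\beta$, the lemma follows.
\end{proof}

The last lemma of this section is used only for the lower bound.

\begin{lemma}\label{branch}
For all large $N$, there is a holomorphic function $\la_*$ on the disc $|\xi-N|<N/4$ such that $\Delta(\la_*(\xi),\im\xi)=0$, $\Real\la_*>0$ and $|\la_*|\le C_2N^\beta$.
\end{lemma}

\begin{proof}
The Dirichlet operator $-\pt_z(z^\al\pt_z)+z$ on $(0,\infty)$ has compact resolvent and simple eigenvalues $0<\sigma_1<\sigma_2<\cdots$.

Consider a sequence of zeros $(\la,p)$ of $\Delta$ with $|\arg p|\le3\pi/4$, $|p|\to\infty$ and $\la p^{-\beta}\to\sigma$. Use the path from Step 2 of Lemma \ref{loc}, or its conjugate, and the variable $z=|p|^{1/(1+a)}s$. On $0<z<s_0|p|^{1/(1+a)}$, the function $U$ solves
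\[
-(z^\al U')'+zU=\la p^{-\beta}U,\qquad U(0)=0.
\]
Normalize it in $L^2$ on this interval. By \eqref{inner}, $\int(z^\al|U'|^2+z|U|^2)\df z$ stays bounded. So a subsequence converges locally uniformly on $[0,\infty)$, without loss of mass, to a solution of finite energy. Thus $\sigma$ is one of the $\sigma_n$.

Fix $0<\ep<\min(\sigma_1/10,\sigma_2-\sigma_1)$. For large $|p|$ in the sector, we have shown that $\sigma\mapsto\Delta(\sigma p^\beta,p)$ has no zero on $|\sigma-\sigma_1|=\ep$. The number of zeros inside this circle is therefore independent of $p$. For $p>0$, the zeros are the Dirichlet eigenvalues on $(0,p^{1/(1+a)})$, which converge to the $\sigma_n$ by the min-max principle. They are simple zeros, because a self-adjoint operator has no Jordan chain of length two. Hence there is exactly one zero $\sigma(p)$ inside the circle, and it is holomorphic in $p$.

Set $\la_*(\xi)=\sigma(\im\xi)(\im\xi)^\beta$. Then $|\arg\la_*|\le\arcsin\frac1{10}+\frac23(\frac\pi2+\arcsin\frac14)<\frac\pi2$.
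\end{proof}

\section{Quasimode estimate}\label{S3}

In this section we assume that, for some $b\in(1,a)$,
\begin{equation}\label{dens}
\mu_\Gamma(r)\ge\exp(-r^{-b})\quad\mbox{for all small }r.
\end{equation}
Fix $\delta>0$ such that
\begin{equation}\label{delta}
\max\Big(\frac ba,\frac1{2\beta}\Big)+12\delta<1.
\end{equation}
For a large parameter $L$, set
\[
\theta=\frac\delta8,\qquad J=\lfloor L^{1-\delta}\rfloor,\qquad N=\Big(\frac{2L}{c_0}\Big)^{1/\beta},\qquad d=\frac{\theta L}{12}.
\]
Then $L=o(N)$ and $\sqrt N\log N=o(J)$; in particular $N=o(L^2)$. Constants may depend on $\al,b,\delta,\Gamma$ and $Y$, but on nothing else.

We call a quantity \emph{negligible} if its norm is at most $e^{-cJ}$ for all $L\ge L_0$, with constants $c,L_0>0$. When negligibility is both assumed and concluded, the constants in the conclusion may also depend on those in the assumption. Multiplication by $e^{o(J)}$ preserves negligibility.

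\subsection{Sampling on $\Gamma$}

An approximate differential equation of order $m$ allows us to recover a range of Fourier coefficients from values on $\Gamma$. The smaller $m$ is, the larger the range.

\begin{lemma}\label{sample}
Let $\cK\subset\Z\cap[-N,N]$, let $\kappa\in\Z+\frac12$ with $|\kappa|\le L^2/2$, and put $z_k=\im(k-\kappa)$. Let $g_k$, $k\in\cK$, be vectors of norm at most $L^2$ in a Banach space $X$. Let $q_1,\dots,q_m$ be operators on $X$ with $\|q_n\|\le L^n$, where $m\ge1$. Assume that
\[
\Big\|\sum_{k\in\cK}g_ke^{\im kx}\Big\|_{L^2(\Gamma;X)}\quad\mbox{and}\quad\Big(1+\sum_{n=1}^mz_k^nq_n\Big)g_k\quad(k\in\cK)
\]
are negligible. If $0<\rho\le L^{-\delta}$ and $m\rho^{-b}\le L^{1-2\delta}$, then $g_k$ is negligible whenever $\rho|z_k|\le L^{1-2\delta}$.
\end{lemma}

\begin{proof}
For $n\in\Z$ and $x\in\R$, put $F_n(x)=\sum_kz_k^ne^{z_kx}g_k$. Then $F_n'=F_{n+1}$, and $\|F_n(x)\|$ is $2\pi$-periodic. We have $\frac12\le|z_k|\le L^2$, and $\|F_n(x)\|\le L^{2n+4}$ for $n\ge0$. Set $A=\rho^{-b}$. The hypotheses give $A\ge L^\delta$, $mA=o(J)$ and $\rho\ge1/L$.

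{\it Step 1. Every closed arc $I$ of length $\rho$ contains a point $x_*$ at which $F_0,\dots,F_{m-1}$ are negligible.}

By Chebyshev's inequality, there is $c>0$ such that $\Gamma'=\{x\in\Gamma\colon\|F_0(x)\|\le e^{-cJ}\}$ satisfies $|\Gamma\setminus\Gamma'|\le e^{-cJ}$. By \eqref{dens}, $|\Gamma'\cap I|\ge e^{-A}/2$. Divide $I$ into equal intervals of length $h\in[e^{-6A},e^{-5A}]$. In one of them, say $[x_*,x_*+h]$, the set $\Gamma'$ has relative measure at least $e^{-A}$.

Let $M=\lfloor cJ/(4A)\rfloor$, so that $M>m$. Choose $M$ points $\xi_1<\dots<\xi_M$ of $[0,1]$, at mutual distances at least $e^{-A}/(2M)$, with $x_*+h\xi_l\in\Gamma'$. The coefficients of the $l$-th Lagrange basis polynomial are bounded by
\[
\frac{2^M(2Me^A)^{M-1}}{(l-1)!\,(M-l)!}\le(Ce^A)^M.
\]
At these nodes, the Taylor polynomial of degree $M-1$ of $\xi\mapsto F_0(x_*+h\xi)$ has norm at most $e^{-cJ}+L^{2M+4}h^M\le2e^{-4AM}$. Its coefficients therefore have norm at most $e^{-2AM}$. For $0\le n<m$, this gives
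\[
\|F_n(x_*)\|\le n!\,h^{-n}e^{-2AM}\le e^{7mA-2AM},
\]
which is negligible.

{\it Step 2. Antiderivatives at the same points.}

Let $\ep$ be a negligible bound for the quantities in Step 1 and for $\sum_k\|(1+\sum_nz_k^nq_n)g_k\|$. For $n\ge1$,
\[
\Big\|F_{-n}(x_*)+\sum_{l=1}^mq_lF_{l-n}(x_*)\Big\|\le2^n\ep.
\]
Induction on $n>-m$ yields
\begin{equation}\label{anti}
\|F_{-n}(x_*)\|\le(4L)^{n+m}\ep.
\end{equation}

{\it Step 3. Fourier coefficients.}

Choose $O(L)$ such points $x_0<x_1<\dots<x_s=x_0+2\pi$, with gaps at most $2\rho$. Then
\[
2\pi g_k=\sum_{j<s}e^{-z_kx_j}\int_{x_j}^{x_{j+1}}F_0(x)e^{-z_k(x-x_j)}\df x.
\]
Let $n=\lfloor c'J/\log L\rfloor$, with $c'>0$ to be chosen. Replace the last exponential by its Taylor polynomial $P_j$ of degree $n-1$ at $x_j$. As $z_k$ is imaginary, the error is at most $(2\rho|z_k|)^n/n!\le L^{-\delta n/2}$. Integration by parts gives
\[
\int_{x_j}^{x_{j+1}}F_0P_j\df x=\sum_{l<n}(-1)^l\big[F_{-l-1}P_j^{(l)}\big]_{x_j}^{x_{j+1}},\qquad|P_j^{(l)}|\le L^{2l}e^{2\rho|z_k|}.
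\]
By \eqref{anti}, $\|g_k\|\le L^{4-\delta n/2}+L^{C(n+m)}e^{o(J)}\ep$. Since $m\log L=o(J)$, both terms are negligible if $c'$ is small enough.
\end{proof}

\subsection{Construction of the differential equations}

Let $\la_0=L+\im\tau$ with $0\le\tau\le2N$, and put
\[
D_\nu=\{|\la-\la_0|<\nu d\}\quad(\nu=1,2,3),\qquad R_0=2C_\theta|\la_0|.
\]
With $\vartheta_1=\beta^{-1}\arg\la_0$ and $\vartheta_2=\pi$, define the sectors $S_\nu(\ep)=\{p\ne0\colon|\arg(pe^{-\im\vartheta_\nu})|<\ep\}$. Since $0\le\vartheta_1\le\pi/(2\beta)$, condition \eqref{delta} shows that $S_1(2\theta)$ and $S_2(2\theta)$ are disjoint. For $\la\in D_3$ we have $|\arg\la-\arg\la_0|<\theta/3$. By Lemma \ref{loc}(2), the zeros $p_j=p_j(\la)$ of $\Delta(\la,\cdot)$ therefore satisfy
\begin{equation}\label{where}
p_j\in\{|p|<R_0\}\cup S_1(\theta)\cup S_2(\theta),\qquad\la\in D_3.
\end{equation}

We choose $\kappa\in\Z+\frac12$ as follows, and write $z_k=\im(k-\kappa)$ as before.
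\begin{itemize}
\item Case I: $\tau\le4C_1L$. Take $\kappa\in[-R_0-4,-R_0-3]$, so that $|\kappa|\le CL$.
\item Case II: $\tau>4C_1L$. Take $\kappa\in[\tau-L,\tau-L+1]$.
\end{itemize}
In both cases $|p_j-\im\kappa|\ge1$ for $\la\in D_3$. In Case I this follows from \eqref{where}. In Case II it follows from \eqref{form}, which gives $\Imag p_j\ge\Imag\la$.

Lemma \ref{entire}, applied to $\Delta(\cdot,\im\kappa)$, now shows that $|\Delta(\la,\im\kappa)|\ge e^{-C\sqrt N\log N}$ on $D_2$. Applying it again to $\Delta(\la,\im\kappa+\cdot)$, we obtain, for $\la\in D_2$ and $R\ge2$,
\begin{equation}\label{count}
\#\{j\colon|p_j-\im\kappa|\le R\}\le C(\sqrt N\log N+\sqrt R),\qquad\sum_j\frac1{|p_j-\im\kappa|}=o(L).
\end{equation}

Call an integer $k\in[-N,N]$ \emph{resonant} if $\Delta(\cdot,\im k)$ has a zero in $D_3$. By Lemma \ref{loc}(1),
\begin{equation}\label{caseII}
|z_k|\le CL\quad\mbox{for every resonant $k$ in Case II.}
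\end{equation}

The following lemma is an approximate Weierstrass preparation. A zero $p_j(\la)$ may cross a fixed circle as $\la$ varies, so we select zeros with a holomorphic cutoff instead of a contour.

\begin{lemma}\label{prep}
Let $\cK$ and $m$ be given by one of the following.

(a) $\cK$ is the set of all resonant integers, and $m=\lceil L^{1/(2\beta)+\delta}\rceil$.

(b) We are in Case I, $\frac12L^{1+2\delta}\le K\le N$, $\cK$ is the set of resonant $k$ with $|k|>K$, and $m=\lceil L^{1/\beta+2\delta}/K\rceil$.

Then there are holomorphic functions $q_1,\dots,q_m$ and $G_k$, $k\in\cK$, on $D_1$, with $|q_n|\le L^n$ and $|G_k|\le e^{o(J)}$, such that
\[
\Big|1+\sum_{n=1}^mq_n(\la)z_k^n-G_k(\la)\Delta(\la,\im k)\Big|\le e^{-L/3},\qquad\la\in D_1,\ k\in\cK.
\]
\end{lemma}

\begin{proof}
We may assume $\cK\ne\emptyset$. By \eqref{delta}, $m\log L=o(J)$ in both situations.

{\it Step 1. Holomorphic cutoffs.}

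Let $\cS=\{|p|<R_0+2\}\cup S_1(2\theta)\cup S_2(2\theta)$. For $\nu\in\{1,2\}$ and $R\ge3R_0$, we construct $\chi_{\nu,R}$, holomorphic on $\cS$ and bounded by a constant, such that
\begin{align*}
|\chi_{\nu,R}-1|&\le e^{-L}\quad\mbox{on }S_\nu(2\theta)\cap\{|p|\ge RL^\delta\},\\
|\chi_{\nu,R}|&\le e^{-L}\quad\mbox{on }\cS\setminus\big(S_\nu(2\theta)\cap\{|p|>R\}\big).
\end{align*}
Consider $\Phi(w)=(1+e^{1/w-w})^{-1}$ on $|\arg w|\le\pi/4$. It has no pole there: if $1/w-w$ is imaginary, then $|w|=1$ and $|1/w-w|\le\sqrt2<\pi$. It follows that $|\Phi|\le Ce^{-c/|w|}$ and $|\Phi-1|\le Ce^{-c|w|}$. On $S_\nu(2\theta)$, put
\[
w(p)=\Big(\frac{pe^{-\im\vartheta_\nu}}{RL^{\delta/2}}\Big)^{\pi/\delta}.
\]
Then $|\arg w|\le\pi/4$. Also $|w|\le L^{-3/2}$ for $|p|\le R$, and $|w|\ge L^{3/2}$ for $|p|\ge RL^\delta$.

Let $\eta$ be a fixed smooth function, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define $\tilde\chi=\eta(|p|/R_0)\Phi(w(p))$ on $S_\nu(2\theta)$, and $\tilde\chi=0$ on the rest of $\cS$. Then $\tilde\chi$ is smooth on $\cS$, and $\bar\pt\tilde\chi$ is supported in $|p|\le3R_0$ and bounded by $CR_0^{-1}e^{-cL^{3/2}}$. Hence
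\[
\chi_{\nu,R}=\tilde\chi-\frac1{\pi p}*\big(\mathbf 1_\cS\,\bar\pt\tilde\chi\big)
\]
is holomorphic on $\cS$ and differs from $\tilde\chi$ by $O(e^{-cL^{3/2}})$. It has the required properties.

{\it Step 2. Selection of the zeros.}

In (a), take $R=3R_0+N$ and $\chi=1-\chi_{1,R}-\chi_{2,R}$. In (b), take $R=KL^{-\delta}$ and $\chi=\chi_{1,R}$. We claim that, for $\la\in D_2$,
\begin{equation}\label{select}
|\chi(\im k)-1|\le2e^{-L}\ \ (k\in\cK),\qquad|\chi(p_j)|\le2e^{-L}\ \mbox{ with at most $m$ exceptions.}
\end{equation}
In (a), we have $|k|\le R$. The exceptional zeros satisfy $|p_j|<RL^\delta\le CNL^\delta$, and \eqref{count} bounds their number by $m$.

In (b), \eqref{where} shows that $\im k\in S_1(\theta)$ for $k\in\cK$. This gives the first bound, and also $S_1(2\theta)\subset\{|\arg p|\le3\pi/4\}$. The exceptional zeros lie in $S_1(2\theta)$ and have modulus greater than $R$. By Lemma \ref{LT}, there are at most $CR^{-1}L^{1/\beta}\log L\le m$ of them.

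{\it Step 3. A holomorphic product.}

Set $f(p)=\chi(p)/(p-\im\kappa)$ and, for $\la\in D_2$,
\[
Q(\la,z)=\prod_j\big(1-zf(p_j(\la))\big)=1+\sum_{n\ge1}q_n(\la)z^n.
\]
By \eqref{count}, $\sum_j|f(p_j)|\le L$, so $|q_n|\le L^n/n!$. To prove that $q_n$ is holomorphic, consider
\[
\mathcal U=\big(\{|p|<R_0+1\}\cup S_1(3\theta/2)\cup S_2(3\theta/2)\big)\setminus\{|p-\im\kappa|\le1/2\}.
\]
This set contains all the zeros, and $f$ is holomorphic near its closure. For $p\in\pt\mathcal U$, \eqref{where} gives $|p-p_j|\ge c_L(1+|p|+|p_j|)$, with $c_L>0$ independent of $\la\in D_2$. By \eqref{count}, $\sum_j|p-p_j|^{-1}\le C_L(1+|p|)^{-1/2}$ there. Since $f=O(1/|p|)$ at infinity, Cauchy's formula and Fubini's theorem give
\[
\sum_jf(p_j)^n=\frac1{2\pi\im}\int_{\pt\mathcal U}f(p)^n\frac{\pt_p\Delta(\la,p)}{\Delta(\la,p)}\df p,\qquad n\ge1.
\]
The integral converges uniformly in $\la$, so these power sums are holomorphic. By Newton's identities, so are the $q_n$. Thus $Q$ is holomorphic on $D_2\times\Cc$.

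For $|z|\le L^3$, the exceptional factors of $Q$ form a polynomial in $z$ of degree at most $m$ and modulus at most $L^{Cm}$. The product of the other factors is $1+O(L^4e^{-L})$. Cauchy's estimates give
\begin{equation}\label{Qbound}
|Q(\la,z)|\le L^{Cm}\quad(|z|\le L^3),\qquad|q_n(\la)|\le e^{-L/2}L^{-3n}\quad(n>m).
\end{equation}

{\it Step 4. Division by $\Delta$.}

Fix $k\in\cK$. Near $\im k$ the function $f$ does not vanish. For each $\la$, the function $p\mapsto Q(\la,1/f(p))$ vanishes at the zeros of $\Delta(\la,\cdot)$ in this neighbourhood, with at least the same multiplicity. Hence $Q(\la,1/f(p))/\Delta(\la,p)$ is holomorphic in $p$. Call its value at $\im k$ $G_k(\la)$. Near any given $\la$, this value is a Cauchy integral over a fixed small circle on which $\Delta\ne0$. So $G_k$ is holomorphic on $D_2$, and
\[
Q(\la,1/f(\im k))=G_k(\la)\Delta(\la,\im k).
\]

By \eqref{select}, $|1/f(\im k)-z_k|\le4L^2e^{-L}$. Together with \eqref{Qbound}, this shows that the left side differs from $1+\sum_{n\le m}q_nz_k^n$ by at most $e^{-L/3}$.

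Finally, $\Delta(\cdot,\im k)$ has $O(\sqrt N)=o(d)$ zeros in $D_3$. Some circle centred at $\la_0$, with radius in $(d,2d)$, is therefore at distance at least $1$ from all its zeros. On that circle, Lemma \ref{entire} gives $|G_k|\le L^{Cm}e^{C\sqrt N\log N}=e^{o(J)}$. The maximum principle extends this bound to $D_1$.
\end{proof}

\subsection{Estimate}

Let $\cC$ be either of the two observation operators
\[
\cC\psi=\pt_y\psi(\cdot,1)|_\Gamma\in L^2(\Gamma),\qquad\cC\psi=\psi|_{\Gamma\times Y}\in L^2(\Gamma\times Y).
\]

\begin{proposition}\label{quasi}
Assume \eqref{dens}. There are $c_1,L_0>0$ with the following property. Let $\la_0=L+\im\tau$, with $L\ge L_0$ and $\tau\in\R$. Let $\psi\in D(\cA^{2J})$ have finitely many Fourier modes in $x$, and put $\psi_j=(2/d)^j(\cA-\la_0)^j\psi$. Then
\[
\|\psi\|\le e^J\max_{0\le j<J}\|\cC\psi_j\|+e^{-c_1J}\max_{0\le j\le2J}\|\psi_j\|.
\]
\end{proposition}

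\begin{proof}
By conjugation we may assume $\tau\ge0$. By homogeneity, it suffices to show that $\psi$ is negligible when $\|\psi_j\|\le1$ for $j\le2J$ and $\|\cC\psi_j\|\le e^{-J}$ for $j<J$. Write $\psi_j=\sum_ku_{k,j}(y)e^{\im kx}$, so that $(\cA_k-\la_0)u_{k,j}=\frac d2u_{k,j+1}$.

{\it Step 1. Removal of the high frequencies.}

For $|k|>N$, \eqref{res} gives $\|(\cA_k-\la_0)u\|\ge L(|k|/N)^\beta\|u\|$. Iterating,
\begin{equation}\label{high}
|k|\,\|u_{k,j}\|\le N2^{-J}\|u_{k,2J}\|,\qquad|k|>N,\ j\le J.
\end{equation}
If $\tau>2N$, then $\|(\cA_k-\la_0)u\|\ge N\|u\|$ for $|k|\le N$, by taking imaginary parts. Then $\|\psi\|\le2^{-J}$, and we are done. So assume $\tau\le2N$. By \eqref{trace},
\begin{equation}\label{tr2}
|u_{k,j}'(1)|+\|u_{k,j}\|_\infty\le C(N+|k|)\big(\|u_{k,j}\|+\|u_{k,j+1}\|\big).
\end{equation}
By \eqref{high}, \eqref{tr2} and Parseval's identity, the modes $|k|>N$ contribute negligibly to $\psi$ and to $\cC\psi_j$, $j<J$. We discard them. The observations $\cC\psi_j$ remain negligible.

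{\it Step 2. The traces as functionals.}

Let $X$ be the dual of the algebra $H^\infty(D_1)$ of bounded holomorphic functions. This algebra acts on $X$ by $(G\ell)(H)=\ell(GH)$, and $\|G\ell\|\le\|G\|_\infty\|\ell\|$. For $H\in H^\infty(D_1)$, write $H(\la_0+d\zeta)=\sum_jh_j\zeta^j$, so that $|h_j|\le\|H\|_\infty$. Define
\[
\ell_k(H)=\sum_{j<J}2^{-j}h_ju_{k,j}'(1),\qquad\ell_k^y(H)=\sum_{j<J}2^{-j}h_ju_{k,j}(y).
\]
By \eqref{tr2}, these functionals have norm at most $CN\le L^2$. We claim that
\begin{equation}\label{side}
\ell_k^y-v(y;\cdot,\im k)\,\ell_k\quad\mbox{is negligible, uniformly in }y\in[0,1].
\end{equation}

To prove this, we solve the equation in the variable $y$, as in the flatness method \cite{MRR}. Let $Vf$ be the solution of \eqref{ode} with $(\la,p)=(\la_0,\im k)$, right side $d\cdot f$, and zero Cauchy data at $y=1$. For $\la=\la_0+d\zeta$, the corresponding solution is $\sum_{n\ge0}\zeta^nV^{n+1}f$. By \eqref{gron} and Cauchy's estimates, $\|V^nf\|_\infty\le e^{C\sqrt N}\|f\|$ for $n\ge1$. Likewise,
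\[
v(\cdot\,;\la_0+d\zeta,\im k)=\sum_{n\ge0}\zeta^nV^nv_0,\qquad v_0=v(\cdot\,;\la_0,\im k).
\]
Uniqueness for \eqref{ode} gives $u_{k,j}=u_{k,j}'(1)v_0+\frac12Vu_{k,j+1}$. Hence
\[
2^{-j}u_{k,j}=\sum_{n<J-j}2^{-j-n}u_{k,j+n}'(1)V^nv_0+2^{-J}V^{J-j}u_{k,J}.
\]
Multiplying by $h_j$ and summing over $j<J$ proves \eqref{side}, with the bound $J2^{-J}e^{C\sqrt N}$.

Since $\ell_k^0=0$, the functional $\Delta(\cdot,\im k)\ell_k$ is negligible. By \eqref{side} and \eqref{gron}, so is $\Delta(\cdot,\im k)\ell_k^y$.

{\it Step 3. Induction on the frequency.}

Let $g_k\in X$, $|k|\le N$, have norm at most $L^2$. Suppose that each $\Delta(\cdot,\im k)g_k$ is negligible, and that $\sum_kg_ke^{\im kx}$ is negligible in $L^2(\Gamma;X)$. We show that every $g_k$ is negligible. Terms already known to be negligible can be removed from the sum without affecting the hypothesis.

If $k$ is not resonant, Lemma \ref{entire} gives $|1/\Delta(\cdot,\im k)|\le e^{C\sqrt N\log N}$ on $D_1$. Thus $g_k$ is negligible.

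For the resonant $k$, Lemma \ref{prep}(a) shows that $(1+\sum_nz_k^nq_n)g_k$ is negligible. We may apply Lemma \ref{sample} with $\rho=L^{-4\delta}$, because $b<2$ and
\[
m\rho^{-b}\le2L^{1/(2\beta)+9\delta}\le L^{1-2\delta}.
\]
So $g_k$ is negligible when $|z_k|\le L^{1+2\delta}$. In Case II this covers all resonant $k$, by \eqref{caseII}. In Case I it covers $|k|\le\frac12L^{1+2\delta}$.

In Case I, suppose now that $g_k$ is negligible for $|k|\le K$, where $\frac12L^{1+2\delta}\le K\le N$. Use Lemma \ref{prep}(b), and take $\rho=L^{1-4\delta}/K$. Since $b>1$ and $1/\beta-1=1/a$,
\begin{equation}\label{key}
m\rho^{-b}\le2L^{1/\beta-b+10\delta}K^{b-1}\le CL^{b/a+10\delta}\le L^{1-2\delta}.
\end{equation}
This is where the condition $b<a$ is needed. By Lemma \ref{sample}, $g_k$ is negligible for $|z_k|\le KL^{2\delta}$, and hence for $|k|\le KL^\delta$. After at most $\lceil1/\delta\rceil$ repetitions, all $|k|\le N$ are covered. This number does not depend on $L$, so the constants remain uniform.

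{\it Step 4. Conclusion.}

For boundary observation, $\|\sum_k\ell_ke^{\im kx}\|\le\sum_{j<J}2^{-j}|\pt_y\psi_j(x,1)|$. Step 3 shows that every $\ell_k$ is negligible.

For internal observation, $\|\sum_k\ell_k^ye^{\im kx}\|\le\sum_{j<J}2^{-j}|\psi_j(x,y)|$. By Chebyshev's inequality, Step 3 applies to $g_k=\ell_k^y$, uniformly for $y$ in a subset of $Y\cap(|Y|/2,1)$ of measure at least $|Y|/4$. Choose $y_1,y_2$ in this subset with $cL^{-2}\le y_2-y_1\le L^{-2}$. By \eqref{side}, $v(y_1)\ell_k$ and $v(y_2)\ell_k$ are negligible; here we omit the parameters $(\la,\im k)$.

Let $\tilde v$ solve the homogeneous equation \eqref{ode} with $\tilde v(1)=1$ and $\tilde v'(1)=0$. The solution $W(y)=\tilde v(y_1)v(y)-v(y_1)\tilde v(y)$ satisfies $W(y_1)=0$ and $y_1^\al W'(y_1)=1$. Since $N(y_2-y_1)^2\to0$, its integral equation gives
\[
W(y_2)=(1+o(1))\int_{y_1}^{y_2}y^{-\al}\df y,
\]
uniformly on $D_1$. Thus $|1/W(y_2)|\le CL^2$. By \eqref{gron}, $W(y_2)\ell_k$ is negligible, so $\ell_k$ is negligible in this case too.

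In both cases, \eqref{side} shows that $u_{k,0}(y)=\ell_k^y(1)$ is negligible, uniformly in $k$ and $y$. Therefore $\psi$ is negligible.
\end{proof}

\section{Observability}\label{S4}

Write $\cO(\vp)^2=\int_0^T\|\cC\vp(t)\|^2\df t$. We use the standard Ehrenpreis cutoffs: for each $n\ge1$ there is $\omega_n\in C_0^\infty(-2,2)$, equal to $1$ on $[-1,1]$, with
\[
|\omega_n^{(j)}|\le(C_3n)^j,\qquad0\le j\le n.
\]
They are obtained by convolving $\mathbf 1_{[-3/2,3/2]}$ $n$ times with a mollifier of radius $1/(4n)$.

\subsection{A uniform a priori estimate}

We pass from Proposition \ref{quasi} to the evolution by a time cutoff and Plancherel's identity, as is done for resolvent estimates in \cite{BZ}. For resolvent conditions in parabolic control, see \cite{DM}.

\begin{lemma}\label{apriori}
Assume \eqref{dens}, let $T>0$, and put $\Theta(t)=t^{-1/\delta}$. There is $t_*\in(0,T/2]$ such that every solution of \eqref{eq} satisfies
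\[
M_\vp:=\sup_{0<t\le T}e^{-\Theta(t)}\|\vp(t)\|\le2\cO(\vp)+2\|\vp(t_*)\|.
\]
\end{lemma}

\begin{proof}
For small $t_0>0$, take $L=-\Theta'(t_0)$ and $h=4C_3J/d$. Then $h\asymp L^{-\delta}\asymp t_0^{1+\delta}$ and $Lh\asymp J$. As $t_0\to0$, we have $J=o(\Theta(t_0))$ and
\begin{equation}\label{taylor}
\Theta(t_0+s)=\Theta(t_0)-Ls+O(Lh^2/t_0)=\Theta(t_0)-Ls+o(J),\qquad|s|\le2h.
\end{equation}
The function $\omega(s)=\omega_{2J}(s/h)$ satisfies $|\omega^{(j)}|\le(d/2)^j$ for $j\le2J$.

Suppose first that $\vp$ has finitely many Fourier modes. For $\tau\in\R$, set
\[
\psi=\int_\R e^{\im\tau s}\omega(s)e^{Ls}\vp(t_0+s)\df s.
\]
Integration by parts shows that $\psi_j$ is the same integral with $\omega$ replaced by $(2/d)^j\omega^{(j)}$. Square the inequality of Proposition \ref{quasi}, bound the maxima by sums, and integrate in $\tau$. Plancherel's identity gives
\[
\int_{-h}^he^{2Ls}\|\vp(t_0+s)\|^2\df s\le\int_{-2h}^{2h}\Big(e^{CJ}\|\cC\vp(t_0+s)\|^2+e^{-c_1J}e^{2Ls}\|\vp(t_0+s)\|^2\Big)\df s.
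\]
By \eqref{trace} and \eqref{smooth}, this extends to every solution.

Since $\|\vp(t)\|$ is nonincreasing, integration over $[-1/L,0]$ bounds the left side from below by $e^{-2}L^{-1}\|\vp(t_0)\|^2$. Using \eqref{taylor} on the right, we get
\[
e^{-2\Theta(t_0)}\|\vp(t_0)\|^2\le e^{CJ-2\Theta(t_0)}\cO(\vp)^2+e^{-c_1J+o(J)}M_\vp^2.
\]
For $t_0\le t_*$, with $t_*$ small and independent of $\vp$, the right side is at most $\cO(\vp)^2+M_\vp^2/4$. For $t\ge t_*$ we have $\|\vp(t)\|\le\|\vp(t_*)\|$. Hence $M_\vp\le\cO(\vp)+M_\vp/2+\|\vp(t_*)\|$, and $M_\vp\le\|\vp^0\|$ is finite.
\end{proof}

\subsection{Observability}

\begin{theorem}\label{suff}
Let $\al\in[0,1)$, and let $\Gamma\subset\T$ be measurable. Suppose that $\mu_\Gamma(r)\ge\exp(-r^{-b})$ for some $b<2-\al$ and all small $r>0$. Then \eqref{bobs} holds for every $T>0$. So does \eqref{iobs}, for every measurable $Y\subset\Lambda$ of positive measure.
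\end{theorem}

\begin{proof}
After increasing $b$, we may assume \eqref{dens}. We use the classical compactness--uniqueness argument.

{\it Step 1. Compactness.} Suppose that the inequality fails. Since $\|\vp(T)\|\le\|\vp(t_*)\|$, there are solutions with $\|\vp_n(t_*)\|=1$ and $\cO(\vp_n)\to0$. By Lemma \ref{apriori}, $\vp_n(t_*/4)$ is bounded. The semigroup is compact, so a subsequence of $\vp_n(t_*/2)$ converges. Its limit generates a solution $\vp$ on $(t_*/2,T)$ with $\|\vp(t_*)\|=1$ and $\cC\vp=0$.

{\it Step 2. Uniqueness.} The observed function is continuous, and $\Gamma$ has positive measure in every arc. Hence the observation vanishes with $\T$ in place of $\Gamma$. Let $u$ be the $k$-th Fourier coefficient of $\vp(t_*)$, and put $u_j=\cA_k^ju$. Differentiating in time, we find that $u_j'(1)=0$ for all $j$ in the boundary case. In the internal case, $u_j=0$ almost everywhere on $Y$ for all $j$. So all $u_j$ have zero Cauchy data at a common point $y_*$, which is either $1$ or a density point of $Y$.

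Let $V_*f$ solve \eqref{ode} with $(\la,p)=(0,\im k)$ and zero Cauchy data at $y_*$. Then $u=V_*^ju_j$. For general $\la$, the corresponding solution is $\sum_n\la^nV_*^{n+1}f$. By \eqref{gron} and Cauchy's estimate on $|\la|=j^2$, we have $\|V_*^j\|\le(C/j^2)^j$. By \eqref{smooth}, $\|u_j\|\le(Cj)^j$. These constants do not depend on $j$, so letting $j\to\infty$ gives $u=0$. This holds for all $k$, which contradicts $\|\vp(t_*)\|=1$.
\end{proof}

\subsection{The lower bound}

We test the observability inequality on wave packets carried by one branch of eigenvalues, following Koenig \cite{K} and Alphonse--Koenig \cite{AK}. They use Gaussian coherent states. We adapt the frequency profile to the length of the arc, and this gives the exponent $a$ in place of $2a$.

\begin{theorem}\label{nec}
Let $\al\in[0,1)$. There is $C_\al>0$ with the following property. If $\Gamma\subset\T$ is measurable and \eqref{bobs} or \eqref{iobs} holds in time $T>0$, then
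\[
\mu_\Gamma(r)\ge\exp\big(-C_\al T^{3-\al}r^{-(2-\al)}\big)\quad\mbox{for all small }r>0.
\]
\end{theorem}

\begin{proof}
Let $I$ be an arc of small length $r$. After a translation, $I=[-r/2,r/2]$. In this proof $N$ is a large integer, and $1\le n\le N$. With $\la_*$ from Lemma \ref{branch}, define the solution
\[
\vp(x,y,t)=\sum_{k\in\Z}\omega_n\Big(\frac{16(k-N)}N\Big)e^{\im kx-t\la_*(k)}v(y;\la_*(k),\im k).
\]

{\it Step 1. Upper bound for the observation.} Let $F$ be $\vp(\cdot,y,t)$ or $\pt_y\vp(\cdot,1,t)$. Then
\[
F(x)=\sum_kP(k)e^{\im kx},\qquad P(\xi)=\omega_n\big(16(\xi-N)/N\big)H(\xi),
\]
where $H$ is holomorphic on $|\xi-N|<N/4$. By \eqref{gron} and $\Real\la_*>0$, we have $|H|\le e^{C\sqrt N}$. In particular, $|F|\le e^{C\sqrt N}$ everywhere.

Cauchy's estimates and Leibniz's rule give $|P^{(n)}|\le e^{C\sqrt N}(Cn/N)^n$ on $\R$. The $n$-th finite differences of $P$ obey the same bound. Summing by parts $n$ times, we obtain
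\[
|1-e^{\im x}|^n|F(x)|\le e^{C\sqrt N}(Cn/N)^n.
\]
Outside $I$ we have $|1-e^{\im x}|\ge r/\pi$. Take $n=\lfloor c_2Nr\rfloor$, with a small absolute constant $c_2$. Then $|F|\le e^{C\sqrt N-c_2Nr}$ outside $I$. For both observation operators, it follows that
\[
\cO(\vp)\le\sqrt T\,e^{C\sqrt N}\big(e^{-c_2Nr}+|\Gamma\cap I|^{1/2}\big).
\]

{\it Step 2. Lower bound for the state.} For $v=v(\cdot\,;\la_*(N),\im N)$, estimate \eqref{trace} gives $1=v'(1)\le\|\cA_0v\|\le2N\|v\|$. Keeping only the mode $k=N$, we get
\[
\|\vp(T)\|\ge(2N)^{-1}e^{-C_2TN^\beta}.
\]

{\it Step 3. Choice of the frequency.} Take
\[
N=\Big\lceil\Big(\frac{3C_2T}{c_2r}\Big)^{1+a}\Big\rceil.
\]
Then $c_2Nr\ge3C_2TN^\beta$, and $1\le n\le N$ for small $r$. Since $\sqrt N=o(N^\beta)$, observability implies
\[
e^{-2C_2TN^\beta}\le e^{-3C_2TN^\beta}+|\Gamma\cap I|^{1/2}
\]
for all small $r$, uniformly in the position of $I$. Hence $\mu_\Gamma(r)\ge e^{-5C_2TN^\beta}$ for small $r$. Finally, $TN^\beta\le CT^{1+a}r^{-a}$.
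\end{proof}

\subsection{Examples}

For $b>0$ and $A\ge1$, consider the dense open set
\[
\Gamma_{b,A}=\bigcup_{l\ge0}\Gamma^l,\qquad\Gamma^l=\big\{x\in\T\colon\dist(x,2\pi2^{-l}\Z)<2^{-l}\exp(-A2^{bl})\big\}.
\]
We have $|\Gamma^l|=2\exp(-A2^{bl})$, so $|\Gamma_{b,A}|\to0$ as $A\to\infty$.

\begin{corollary}\label{example}
Let $\al\in[0,1)$, $\Gamma=\Gamma_{b,A}$ and $|Y|>0$.

(1) If $b<2-\al$, then \eqref{bobs} and \eqref{iobs} hold for every $T>0$. If $b=2-\al$, both fail for small $T$. If $b>2-\al$, both fail for every $T$.

(2) If $b>1$ and $A$ is large enough, there are nonzero trigonometric polynomials $f$ of arbitrarily large degree $M$ with $\|f\|_{L^2(\Gamma)}\le e^{-M}\|f\|_{L^2(\T)}$.
\end{corollary}

\begin{proof}
Every arc of length $4\pi2^{-n}$ contains a component of $\Gamma^n$. On the other hand, $\dist(2\pi/3,2\pi2^{-l}\Z)>2^{1-l}$ for all $l$. So the arc $|x-2\pi/3|<2^{-n}$ misses $\Gamma^l$ for $l\le n$, and it meets $\Gamma$ in measure at most
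\begin{equation}\label{tail}
\sum_{l>n}|\Gamma^l|\le C_b\exp(-A2^{bn}).
\end{equation}
Therefore $\log(1/\mu_\Gamma(r))\asymp r^{-b}$ as $r\to0$. Part (1) follows from Theorem \ref{suff}, applied with a slightly larger $b$, and from Theorem \ref{nec}.

For (2), take
\[
f(x)=\prod_{l=0}^n\big(e^{\im2^lx}-1\big)^{\lceil2^{b(n-l)}\rceil}.
\]
Since $b>1$, its degree satisfies $2^{bn}\le M\le C_b2^{bn}$. Its leading coefficient is $1$, so $\|f\|_{L^2(\T)}\ge1$. We have $|f|\le2^M$ everywhere, and $|f|\le2^M\exp(-A2^{bn})$ on $\Gamma^l$ for $l\le n$. By \eqref{tail}, $\|f\|_{L^2(\Gamma)}\le C_b2^M\exp(-A2^{bn}/2)$. This is at most $e^{-M}$ for all $n$ if $A$ is large.
\end{proof}

\begin{remark}
(1) For $1<b<2-\al$, both parts of Corollary \ref{example} apply. The spectral inequality on $\Gamma$ then has exponential cost, as it does on a proper arc. Yet $\Gamma$ observes \eqref{eq} in every time, whereas an arc of length less than $2\pi$ never does.

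(2) By duality, \eqref{iobs} is equivalent to null controllability of
\[
\pt_t\vp-y\pt_x\vp-\pt_y(y^\al\pt_y\vp)=\mathbf 1_{\Gamma\times Y}u
\]
with Dirichlet conditions and $L^2$ controls. Theorems \ref{suff} and \ref{nec} therefore address the internal problem left open in \cite{YGZS}, in the case of product sets. We do not characterize other internal sets.

(3) The two theorems determine the critical exponent, but they do not give an equivalence. In particular, we do not prove that $\Gamma_{2-\al,A}$ observes \eqref{eq} in large time. Estimate \eqref{key} requires $b<2-\al$.
\end{remark}

\end{document}
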